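# Exact Convex Relaxation of QCQPs from the Continuity of Their Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxations and local algorithms often succeed on the same non-convex problems. We give a reason for this in quadratically constrained quadratic programs (QCQPs) whose right-hand sides are all allowed to vary. If an optimal solution can be chosen continuously over all strictly feasible right-hand sides, then the standard semidefinite relaxation has no gap at any of them. No structure is assumed on the quadratic functions, and the statement fails for cubics. A quantitative version bounds the loss in rounding the relaxation by the number of constraints times the worst-case error of any continuous solver.

For a strictly convex cost, the following properties are equivalent when each is required at all strictly feasible right-hand sides: the relaxation is exact; the optimum is unique and continuous; the optima are regular and small perturbations of the cost create no near-optimal spurious local optimum. The results apply to optimal power flow (OPF) on networks of any topology.

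## I. Introduction

A non-convex problem can be relaxed or searched locally. Zhou and Low [1] asked why the two methods so often work together, and gave a certificate that guarantees both an exact relaxation and the absence of spurious local optima. This leaves open whether one kind of success can force the other. We show that it can for QCQPs, when success is required for all right-hand sides.

### A. Related Works

Most conditions for exactness of Shor's relaxation [2] concern the coefficients of the problem. Some use sign patterns or graph structure [3]–[5]. Others show that an optimal multiplier makes the Lagrangian strictly convex [6], [7]. Exactness is also known to persist under small changes of the data, given regularity conditions [8]. In these works, uniqueness and stability of the solution come as consequences. We argue in the opposite direction.

The closest results are topological. Gutkin, Jonckheere and Karow [9] derive convexity of joint numerical ranges from conditions on the multiplicity of an extreme eigenvalue. Chandrasekaran, Duff, Rodriguez and Shu [10] prove that a compact problem has a convex reformulation if an optimizer of its *Lagrangian* can be chosen continuously in the *multipliers*. Their theorem holds for arbitrary continuous functions.

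Our hypothesis concerns solutions of the *constrained problem* as functions of the *right-hand sides*. Such solutions need not optimize any Lagrangian, and the hypothesis does not imply convexity even for cubic polynomials. To our knowledge, it has not been shown before to suffice for quadratics.

Several ideas are borrowed. The statement is modeled on the Bunt–Motzkin theorem that unique nearest points force convexity [11]. Deducing convexity from the homology of sections goes back to Aumann [12] and to Kuiper's theory of tight sets [13]. Constructing chains one dimension at a time is standard in fixed point theory [14]. Section VI-B uses the known topology of eigenvalue crossings [15].

### B. Contribution

Our conditions have two parts. The first is sufficient and applies to every QCQP. Suppose continuous maps can solve the problem with error $\epsilon$ on each compact set of strictly feasible right-hand sides. Then every relaxed point can be rounded with any loss greater than $\kappa\epsilon$ in the cost and in each constraint, where $\kappa$ is at most the number of constraints (Theorem 1). Under a coercivity assumption, a descent method whose iterates are continuous in the right-hand side can therefore succeed on all these instances only if the relaxation has no gap (Corollary 2).

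The second part is a converse. For a strictly convex cost, exactness at all strictly feasible right-hand sides is equivalent to well-posedness. It is also equivalent to regularity together with a stable absence of near-optimal spurious local optima (Theorem 2). Section V shows by example why the hypotheses are needed.

### C. Background for Power Systems

OPF with linear costs and with limits on injections, voltages and currents is a QCQP. The network determines the quadratic functions, and the loads and limits are the right-hand sides. Its relaxation is often exact [16], although spurious local optima do occur [17]. Real-time methods track an optimum as loads change [18], and neural networks are trained to map loads to solutions [19]. Both benefit from a continuous solution map. Section VI-A relates the existence of such a map to exactness.

## II. Preliminaries

Consider the family of problems

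$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le b_i,\quad i=1,\dots,m, \tag{1}$$

indexed by $b\in\mathbb R^m$. Write $q_0=f$, $q_i=g_i$ and $Q=(q_0,\dots,q_m)$, where

$$q_i(x)=x^TA_ix+2a_i^Tx+c_i$$

with $A_i$ symmetric. Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.

Let $\mathcal W=\{(x,X):X\succeq xx^T\}$ and $\hat q_i(x,X)=\operatorname{tr}(A_iX)+2a_i^Tx+c_i$. The relaxation is

$$\min_{W\in\mathcal W}\hat f(W)\quad\text{subject to}\quad \hat g(W)\le b. \tag{2}$$

We call $(x,xx^T)$ the *lift* of $x$. A *mixture* of points is a convex combination of their lifts. Every $W\in\mathcal W$ is a mixture: if $X-xx^T=\sum_{l=1}^n w_lw_l^T$, use the points $x\pm\sqrt n\,w_l$ with equal weights.

The optimal values of (1) and (2) are $v(b)$ and $\hat v(b)$. Their strictly feasible right-hand sides form the open sets

$$\mathcal B=\{b: g(x)<b\text{ for some }x\}\ \subseteq\ \hat{\mathcal B}=\{b:\hat g(W)<b\text{ for some }W\}.$$

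**Definition 1** ([1]). The relaxation is *exact* at $b$ if every optimal point of (2) is a lift. It is *weakly exact* if some optimal point is a lift.

**Definition 2.** The *error* of $x$ at $b$ is

$$\operatorname{err}_b(x)=\max\{0,\ f(x)-v(b),\ g_1(x)-b_1,\dots,g_m(x)-b_m\}.$$

Problem (1) is *$\epsilon$-solvable* if, for every compact $C\subset\mathcal B$, there is a continuous $\sigma:C\to\mathbb R^n$ with $\operatorname{err}_b(\sigma(b))\le\epsilon$ on $C$. It is *continuously solvable* if this holds for every $\epsilon>0$.

The maps $\sigma$ need not be efficiently computable.

**Definition 3.** Problem (1) is *well-posed* if it has a unique global optimum for every $b\in\mathcal B$ and this optimum is continuous on $\mathcal B$.

A well-posed problem is continuously solvable. A local optimum is *spurious* if it is not global. A feasible $x$ is *regular* if some $d$ satisfies $\nabla g_i(x)^Td<0$ for all active $i$ (the Mangasarian–Fromovitz condition).

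The next assumption is used only where stated.

**Assumption 1.** Some nonnegative combination of $q_0,\dots,q_m$ is strictly convex.

It makes the sets $\{x:Q(x)\le y\}$ and $\{W:\hat Q(W)\le y\}$ compact. Both problems then attain their optima when feasible, and $v$ is lower semicontinuous.

**Lemma 1.** *Under Assumption 1, suppose (1) has a unique global optimum for each $b\in\mathcal B$. If these optima are regular, or if $v$ is continuous on $\mathcal B$, then (1) is well-posed.*

*Proof.* A regular optimum is a limit of strictly feasible points, so $v$ is upper semicontinuous at $b$. Thus $v$ is continuous in both cases. If $b_k\to b$, the corresponding optima stay in a compact set, and each of their limit points is optimal at $b$. ∎

We use singular chains with coefficients mod 2 [20]. A $0$-cycle consists of an even number of points. Homotopic maps send a cycle to homologous cycles. We also need the following fact. A continuous map $h$ on the sphere $S^{k-1}$, $k\ge1$, with $h(-u)=h(u)$ sends the fundamental cycle to a boundary, because it factors through the double cover $S^{k-1}\to\mathbb{RP}^{k-1}$.

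## III. Sufficient Conditions

### A. Results

Let $\Delta=\{\lambda\in\mathbb R^{m+1}:\lambda\ge0,\ \mathbf 1^T\lambda=1\}$. Put $L_\lambda=\lambda^TQ$ and $A_\lambda=\sum_i\lambda_iA_i$. Call $k$ an *index* if $A_\lambda$ has exactly $k$ negative eigenvalues for some $\lambda\in\Delta$. Let $\kappa$ be the number of indices in $\{1,\dots,m\}$, so that $\kappa\le\min(m,n)$.

**Theorem 1.** *If (1) is $\epsilon$-solvable, then for every $W\in\mathcal W$ and every $\theta>\kappa\epsilon$ there is an $x\in\mathbb R^n$ with*

$$Q(x)\le\hat Q(W)+\theta\mathbf 1.$$

**Corollary 1.** *If (1) is continuously solvable, then $\mathcal B=\hat{\mathcal B}$ and $v=\hat v$ on this set. If Assumption 1 also holds, the relaxation is weakly exact whenever it is feasible.*

*Proof.* For $b\in\hat{\mathcal B}$, convexity shows that $\hat v(b)$ is the infimum of $\hat f$ over strictly feasible $W$. Apply Theorem 1 to these points with small $\theta$. Under Assumption 1, apply it to an optimal $W$, let $\theta\to0$, and take a limit point. ∎

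A *continuous descent method* is a sequence of continuous maps $x_k:\mathcal B\to\mathbb R^n$ such that $\operatorname{err}_b(x_k(b))$ is non-increasing in $k$. This monotonicity holds if neither the cost nor the largest constraint violation increases, in analogy with the paths of [1].

**Corollary 2.** *Under Assumption 1, suppose a continuous descent method satisfies $\operatorname{err}_b(x_k(b))\to0$ for each $b\in\mathcal B$. Then the relaxation is weakly exact whenever it is feasible.*

*Proof.* The sets $\{b:\operatorname{err}_b(x_k(b))<\epsilon\}$ are open because $v$ is lower semicontinuous. They increase with $k$ and cover $\mathcal B$, so each compact subset of $\mathcal B$ lies in one of them. Corollary 1 applies. ∎

The proof of Theorem 1 looks for points with small $L_\lambda$ that fit together as $\lambda$ varies. The obstacle is that sublevel sets of $L_\lambda$ can have holes. We show that these holes can be filled after applying $Q$. A solver carries each filling back to $\mathbb R^n$ at a cost of $\epsilon$, and a parity count finishes the proof.

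### B. Filling Cycles

Define the open set

$$\mathcal U=\{y\in\mathbb R^{m+1}:Q(x)<y\text{ for some }x\}.$$

For $\delta>0$, the map $Q_\delta=Q+\delta\mathbf 1$ takes values in $\mathcal U$.

**Lemma 2.** *Let $z$ be a $j$-cycle in $\{L_\lambda<t\}$.*

1. *Unless $A_\lambda$ has exactly $j+1$ negative eigenvalues, $z$ bounds in $\{L_\lambda<t\}$.*
2. *In every case, $Q_\delta(z)$ bounds in $\mathcal U\cap\{\lambda^Ty<t+\delta\}$.*

*Proof.* Let $A_\lambda$ have $k$ negative eigenvalues. In suitable affine coordinates $(u,w,\xi)$ with $u\in\mathbb R^k$,

$$L_\lambda=c-\|u\|^2+\|w\|^2+a^T\xi .$$

If $a\neq0$ or $t>c$, the sublevel set is contractible. Otherwise it is empty when $k=0$. When $k\ge1$, it deformation retracts onto the sphere $\{\|u\|=R,\ w=0,\ \xi=0\}$ for every large $R$. This proves part 1.

For part 2 it remains to treat the fundamental cycle of this sphere. In the original coordinates the sphere is $x(u)=x_0+RPu$, where $u\in S^{k-1}$ and $P$ is a fixed matrix. Because $Q$ is quadratic,

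$$Q(x(-u))-Q(x(u))=O(R)$$

uniformly in $u$. For $s\in[0,1]$ define

$$y_s(u)=Q_\delta(x(u))+s\,\big[Q(x(-u))-Q(x(u))\big]_+,$$

with the positive part taken entrywise. Then $y_s(u)\in\mathcal U$, and for large $R$,

$$\lambda^Ty_s(u)\le c-R^2+\delta+O(R)<t+\delta .$$

The map $y_1$ is the entrywise maximum of $Q_\delta(x(u))$ and $Q_\delta(x(-u))$. Hence $y_1(-u)=y_1(u)$, and $y_1$ sends the fundamental cycle to a boundary. So does the homotopic map $y_0$. ∎

Set $\epsilon_j=\epsilon$ if $j+1$ is an index, and $\epsilon_j=0$ otherwise.

**Lemma 3.** *Suppose (1) is $\epsilon$-solvable. Fix $j\ge0$, $\eta\in\mathbb R$, $\delta>0$ and a closed ball $K\subset\mathbb R^n$. There are a closed ball $K'\supseteq K$ and a continuous $T:K\to K'$ such that:*

1. *$Q(T(x))\le Q(x)+(\epsilon_j+\delta)\mathbf 1$ on $K$;*
2. *for every $\lambda\in\Delta$ and every $j$-cycle $z$ in $K\cap\{L_\lambda\le\eta\}$, the cycle $T(z)$ bounds in $K'\cap\{L_\lambda\le\eta+\epsilon_j+3\delta\}$.*

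*Proof.* For each $\lambda$, the set $P_\lambda=K\cap\{L_\lambda\le\eta+\delta\}$ is compact and semialgebraic, so its homology is finite-dimensional [21].

Suppose first that $j+1$ is an index. Apply part 2 of Lemma 2, with $t=\eta+2\delta$, to finitely many cycles that generate the $j$-th reduced homology of $P_\lambda$. We obtain a compact set

$$Y_\lambda\subset\mathcal U\cap\{\lambda^Ty<\eta+3\delta\}$$

that contains $Q_\delta(P_\lambda)$ and in which the image of every $j$-cycle of $P_\lambda$ bounds. For all $\lambda'$ in a neighborhood of $\lambda$,

$$K\cap\{L_{\lambda'}\le\eta\}\subseteq P_\lambda,\qquad Y_\lambda\subset\{\lambda'^Ty<\eta+3\delta\}. \tag{3}$$

Cover $\Delta$ by finitely many such neighborhoods. Let $Y$ be the union of the corresponding sets $Y_\lambda$ and $Q_\delta(K)$.

The projection of $Y$ onto its last $m$ coordinates is a compact subset of $\mathcal B$. Take a map $\sigma$ on it as in Definition 2, and put $S(y)=\sigma(y_1,\dots,y_m)$. Since $v(y_1,\dots,y_m)<y_0$ on $\mathcal U$,

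$$Q(S(y))\le y+\epsilon\mathbf 1\qquad\text{for }y\in Y. \tag{4}$$

Let $T=S\circ Q_\delta$, and let $K'$ be a ball containing $K\cup S(Y)$. Part 1 follows from (4). For part 2, apply $S$ to a chain in the appropriate $Y_\lambda$ whose boundary is $Q_\delta(z)$, and use (3) and (4).

If $j+1$ is not an index, part 1 of Lemma 2 provides a compact subset of $\{L_\lambda<\eta+2\delta\}$ in which every $j$-cycle of $P_\lambda$ bounds. The same finite covering argument proves the claim with $T(x)=x$. ∎

### C. Proof of Theorem 1

Subtract the constant $\hat q_i(W)$ from each $q_i$. This preserves $\epsilon$-solvability, so we may assume $\hat Q(W)=0$. Write $W$ as a mixture, and let $K_0$ be a closed ball containing its points. For every $\lambda$, one of these points has $L_\lambda\le0$.

Fix $\delta>0$ and put

$$\eta_0=0,\qquad \eta_{j+1}=\eta_j+\epsilon_j+4\delta .$$

Then $\eta_m=\kappa\epsilon+4m\delta$. For $j=0,\dots,m-1$, apply Lemma 3 with $K=K_j$ and $\eta=\eta_j+\delta$ to obtain $K_{j+1}$ and $T_j$. Next triangulate $\Delta$ so finely that $|L_\lambda-L_{\lambda'}|\le\delta$ on $K_m$ whenever $\lambda$ and $\lambda'$ lie in a common simplex. Let $\lambda_s$ be the barycenter of a simplex $s$.

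*Step 1: constructing chains.* We claim that for each $j\le m$, every simplex $s$ of dimension at most $j$ can be assigned a chain $c(s)$ of the same dimension such that:

- $c(s)$ is a single point if $s$ is a vertex;
- otherwise, $\partial c(s)$ is the sum of $c(s')$ over the facets $s'$ of $s$;
- $c(s)$ is supported in $s\times(K_j\cap\{L_{\lambda_s}\le\eta_j\})$.

The choice of $K_0$ settles $j=0$. Assume the claim for some $j<m$, and let $s$ have dimension $j+1$. The sum $z$ of the chains assigned to its facets is a $j$-cycle in

$$s\times\big(K_j\cap\{L_{\lambda_s}\le\eta_j+\delta\}\big).$$

The factor $s$ is convex and does not affect homology. Lemma 3 therefore shows that $(\mathrm{id}\times T_j)(z)$ is the boundary of a chain in $s\times(K_{j+1}\cap\{L_{\lambda_s}\le\eta_{j+1}\})$. Take this chain as $c(s)$.

After doing this for all such $s$, replace each previously assigned chain by its image under $\mathrm{id}\times T_j$. The boundary relations hold, and part 1 of Lemma 3 gives the required supports. This proves the claim. We use it with $j=m$.

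*Step 2: labeling.* For nonempty $F\subseteq\{0,\dots,m\}$, let $\Delta_F$ be the face of $\Delta$ on which $\lambda_i=0$ for $i\notin F$. Let $c_F$ be the sum of $c(s)$ over the simplices $s\subseteq\Delta_F$ of dimension $|F|-1$. Then

$$\partial c_F=\sum_{l\in F}c_{F\setminus\{l\}}\qquad\text{for }|F|\ge2. \tag{5}$$

Subdivide all these chains barycentrically the same number of times, until each $q_i$ varies by at most $\delta$ on each singular simplex. This preserves (5) and does not enlarge supports.

Every point $(\lambda,x)$ in the supports has $L_\lambda(x)\le\eta_m+\delta$. We can thus give it a label $i$ with $\lambda_i>0$ and $q_i(x)\le\eta_m+\delta$. All labels occurring in $c_F$ belong to $F$.

*Step 3: counting.* We follow the proof of Sperner's lemma. Let $N_F$ be the number, mod 2, of singular simplices of $c_F$ whose vertices carry all the labels in $F$. If $|F|=1$, then $N_F=1$.

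Otherwise fix $i\in F$. A simplex of $c_F$ has an odd number of facets with label set $F\setminus\{i\}$ exactly when it carries all the labels in $F$. So $N_F$ counts, mod 2, the simplices with label set $F\setminus\{i\}$ on the right side of (5). Only the term $l=i$ can contain them. Hence $N_F=N_{F\setminus\{i\}}=1$ by induction.

Some simplex therefore carries all $m+1$ labels. At any of its points,

$$Q(x)\le(\eta_m+2\delta)\mathbf 1=\big(\kappa\epsilon+(4m+2)\delta\big)\mathbf 1 .$$

Choosing $\delta$ small proves the theorem. ∎

## IV. Necessary Conditions

### A. Results

We now assume that $f$ is strictly convex, so Assumption 1 holds. The constraints remain arbitrary quadratics.

**Theorem 2.** *If $f$ is strictly convex, the following are equivalent.*

- **(A)** *The relaxation is exact at every $b\in\hat{\mathcal B}$.*
- **(B)** *Problem (1) is well-posed.*
- **(C)** *For every $b\in\mathcal B$, all global optima are regular, and there is a $\delta>0$ with the following property. If $p$ is a quadratic polynomial whose coefficients have magnitude at most $\delta$, then (1) with cost $f+p$ has no spurious local optimum of cost below $v(b)+\delta$.*

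In particular, suppose that for every $b\in\mathcal B$ the optima are regular and there are no spurious local optima, even after small perturbations of the cost. Then the relaxation is exact throughout $\hat{\mathcal B}$.

### B. Proof Setup

For $\mu\ge0$, let $\ell_\mu=\inf_x\,(f(x)+\mu^Tg(x))$. When $\ell_\mu$ is finite, the minimizers form a nonempty affine space $E_\mu$. Call $\mu$ a *price* at $b$ if $\hat v(b)=\ell_\mu-\mu^Tb$. By Slater's condition, every $b\in\hat{\mathcal B}$ has a price. The next lemma is the usual complementary slackness.

**Lemma 4.** *Let $\ell_\mu$ be finite. Consider the feasible points $W$ of (2) that are mixtures of points of $E_\mu$ and satisfy $\hat g_i(W)=b_i$ whenever $\mu_i>0$. If such a point exists, $\mu$ is a price at $b$. If $\mu$ is a price at $b$, these are exactly the optimal points.*

*Proof.* We have

$$\hat f(W)-(\ell_\mu-\mu^Tb)=\big[\hat f(W)+\mu^T\hat g(W)-\ell_\mu\big]+\mu^T\big[b-\hat g(W)\big].$$

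For feasible $W$ both terms on the right are nonnegative. They vanish exactly under the two stated conditions. ∎

We add a fourth condition, of the type used in [6], [7].

- **(D)** For every $b\in\hat{\mathcal B}$ and every price $\mu$ at $b$, the function $f+\mu^Tg$ is strictly convex.

### C. Verification

*1) (D) implies (A).* Under (D), $E_\mu$ is a single point. Apply Lemma 4.

*2) (A) implies (B).* The optimal set of (2) is nonempty and convex. The midpoint of two distinct lifts is not a lift, so this set is a single lift. Hence $v=\hat v$ on $\hat{\mathcal B}$, and the optimum of (1) is unique. The finite convex function $\hat v$ is continuous on $\hat{\mathcal B}$, and Lemma 1 applies.

*3) (B) implies (D).* By Corollary 1, $\mathcal B=\hat{\mathcal B}$ and $v=\hat v$ there. Suppose $\mu$ is a price at $b\in\hat{\mathcal B}$ and $E=E_\mu$ has positive dimension. Let $I=\{i:\mu_i>0\}$, let $G$ be the restriction of $(g_i)_{i\in I}$ to $E$, and let $H$ be the affine hull of $G(E)$. On $E$ we have

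$$\mu_I^TG=\ell_\mu-f .$$

As $f$ is strictly convex, $G$ is proper, and $\mu_I^TG$ is nonconstant and bounded above. Thus $G:E\to H$ is not onto.

Let $c$ be in the relative interior of $\operatorname{conv}G(E)$. We show that $G^{-1}(c)$ is a single point. Lemma 4 gives $b_I\in\operatorname{conv}G(E)$, so

$$c=(1-t)c'+t\,b_I$$

for some $t\in(0,1)$ and $c'\in\operatorname{conv}G(E)$. Define $b'$ by $b'_I=c$ and $b'_i=M$ for $i\notin I$. Combining a mixture that realizes $c'$ with a strictly feasible point for $b$ shows that $b'\in\hat{\mathcal B}$ for large $M$.

Increase $M$ so that the compact set $G^{-1}(c)$ is feasible at $b'$, together with some mixture of points of $E$ that realizes $c$. By Lemma 4, $\mu$ is a price at $b'$. Since $v(b')=\hat v(b')$, the global optima of (1) at $b'$ are exactly the points of $G^{-1}(c)$. By (B) there is exactly one.

By Sard's theorem we may take $c$ to be a regular value of $G$. Then $\dim E=\dim H$, and the proper map $G$ has degree one mod 2. Such a map is onto [22], a contradiction.

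*4) (D) implies (C).* Fix $b\in\mathcal B$. By parts 1 and 2 there is a unique optimum $x^*$. Its KKT multipliers form a convex set $\mathcal M$, which contains a price.

Any $\nu\in\mathcal M$ for which $f+\nu^Tg$ is convex is a price, so (D) makes that function strictly convex. The multipliers with a strictly convex Lagrangian therefore form a nonempty, open and closed subset of $\mathcal M$. They are thus all of $\mathcal M$.

If $x^*$ is not regular, there is a nonzero $\nu\ge0$, supported on the active constraints, with $\nabla(\nu^Tg)(x^*)=0$. For $\mu\in\mathcal M$ we then have $\mu+t\nu\in\mathcal M$ for all $t\ge0$. So $\nu^Tg$ is convex, with minimum $\nu^Tb$ at $x^*$. This contradicts $b\in\mathcal B$.

Finally, suppose that $p_k\to0$ and that $x_k$ is a spurious local optimum for $f+p_k$, with cost at most $v(b)+o(1)$. Strict convexity of $f$ makes the sequence bounded, so $x_k\to x^*$. Since $x^*$ is regular, the points $x_k$ eventually have bounded KKT multipliers $\nu_k$. A subsequence converges to a point of $\mathcal M$. Along it, $f+p_k+\nu_k^Tg$ is eventually convex, which makes $x_k$ a global optimum. This is a contradiction.

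*5) (C) implies (B).* By Lemma 1 it suffices to prove uniqueness. Suppose the compact optimal set $S$ at some $b\in\mathcal B$ has more than one point. Choose $x_1,x_2\in S$ at maximal distance and put

$$\tau(x)=\frac{(x-x_1)^T(x_2-x_1)}{\|x_2-x_1\|^2}.$$

On $S$ we have $0\le\tau\le1$, with the extreme values attained only at $x_1$ and $x_2$. Let $N$ be the closed ball of radius $\|x_2-x_1\|/2$ about $x_2$, and let $p=\tau(1+\eta-\tau)$. For small $\eta>0$,

$$p(x_1)=0,\qquad p(x_2)=\eta,\qquad p>0\text{ on }S\cap N,\qquad p>\eta\text{ on }S\cap\partial N .$$

By compactness, the following hold for all small $t>0$:

- $f+tp>v(b)$ at the feasible points of $N$;
- $f+tp>v(b)+t\eta$ at the feasible points of $\partial N$.

The value at $x_2$ is $v(b)+t\eta$. The minimum of $f+tp$ over the feasible part of $N$ is therefore attained in the interior of $N$, at a local optimum of cost at most $v(b)+t\eta$. It is spurious because $x_1$ has cost $v(b)$. For small $t$ this contradicts (C). ∎

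## V. Other Properties

The following examples mark the limits of Theorems 1 and 2.

*1) The degree must be two.* Take $f=x^2-x^3-x$ and $g=x^3+x$. Then $f$ is decreasing, $g$ is increasing, and $f+g$ is strictly convex. The only local optimum is $x(b)=g^{-1}(b)$, which is regular and smooth in $b$. However, $v(b)+b=x(b)^2$ grows like $|b|^{2/3}$. So $v$ is not convex, and even the relaxation to the convex hull of the range of $(f,g)$ has a gap.

*2) All right-hand sides must vary.* Minimize $-x^2$ subject to $x\le b_1$ and the fixed constraint $x^2-x\le0$. For $b_1>0$ the optimum $\min(b_1,1)$ is continuous. Yet $v=-b_1^2$ and $\hat v=-b_1$ for $0<b_1<1$.

*3) Exactness allows distant spurious optima.* Minimize $(x-1)^2$ subject to $-x^2\le b_1$. Condition (D) holds, because the Lagrangian is bounded below only when $\mu<1$. At $b_1=-4$, the point $x=-2$ is a spurious local optimum.

*4) Uniqueness alone is not enough.* Add the constraint $x\le b_2$ to the preceding example. The optimum is still unique for every $b$, but it can jump. At $b=(-4,1)$ we have $v=9$ and $\hat v=3$.

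*5) Absence of spurious optima alone is not enough.* Identify $x\in\mathbb R^2$ with a complex number and write $w=x^2=w_1+\mathrm iw_2$. Minimize $|w|$ subject to

$$w_1\le b_1,\qquad w_2\le b_2,\qquad h(w):=|w|+2w_1+2w_2\ge-b_3 .$$

This is a QCQP in $x$. The function $h$ increases in both coordinates, so the problem is infeasible at $b=(0,0,-1)$. The relaxation is strictly feasible for every $b$.

Nevertheless, no $b$ has a spurious local optimum. Squaring is an open map, so we may work with $w$. Let $c=(b_1,b_2)$. The segment from any feasible point to $c$ is feasible. Suppose $w$ is a local optimum and $w'$ is feasible with $|w'|<|w|$. Then $w\ne c$, and the norm increases strictly along the segment from $w$ to $c$.

For small $s>0$, move $(1-s)w+sw'$ toward $c$ until its norm equals $(1-s)|w|+s|w'|$. The resulting point is feasible, is cheaper than $w$, and tends to $w$ as $s\to0$. This is a contradiction.

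*6) The best error can be finite and positive.* Minimize $(s-1)^2$ subject to $us\le b_1$, $-us\le b_2$ and $-u^2\le b_3$. Here $\kappa=1$. With $c=(b_1-b_2)/2$, the choice $u=1+|c|+|b_3|$, $s=c/u$ has error at most $4$ on $\mathcal B$. Rounding the equal mixture of $(u,s)=(\pm R,1)$ loses at least $1-o(1)$ as $R\to\infty$. By Theorem 1, the problem is not $\epsilon$-solvable for any $\epsilon<1$.

## VI. Applications

### A. Optimal Power Flow

Consider a connected network with buses $0,\dots,N-1$ and any topology. Each line has an admittance $y_{jk}$ with positive real part. Fix $V_0=1$. The injections are

$$s_j=V_j\sum_{k\sim j}\overline{y_{jk}(V_j-V_k)} .$$

Fix a cost that is linear in the real and reactive injections. Choose any list of $m$ upper or lower limits on the quantities

$$\operatorname{Re}s_j,\qquad \operatorname{Im}s_j,\qquad |V_j|^2,\qquad |y_{jk}(V_j-V_k)|^2 .$$

This is a problem of the form (1) in the real and imaginary parts of $V_1,\dots,V_{N-1}$. The values of the chosen limits determine $b$.

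The usual relaxation [16] replaces $VV^{\mathsf H}$ by a Hermitian matrix $Z\succeq0$ with $Z_{00}=1$. These matrices form an affine image of $\mathcal W$. Under this map $\operatorname{tr}(Z-VV^{\mathsf H})=\operatorname{tr}(X-xx^T)$, where $V$ is the first column of $Z$. The two relaxations therefore have the same value, and $Z$ has rank one exactly when $(x,X)$ is a lift.

**Corollary 3.** *For this OPF family the following hold.*

1. *If it is $\epsilon$-solvable, every relaxed point can be rounded to a voltage profile with any loss greater than $\min(m/2,\,N-1)\,\epsilon$ in the cost and in each limit.*
2. *Suppose the list contains all upper voltage limits. If the optimum is unique and regular for every $b\in\mathcal B$, the relaxation is weakly exact whenever it is feasible.*
3. *If the cost is the total loss $\sum_j\operatorname{Re}s_j$, conditions (A), (B) and (C) are equivalent.*

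*Proof.* Each $A_\lambda$ is the real form of a Hermitian matrix of order $N-1$. Every index is thus even and at most $2(N-1)$, and Theorem 1 gives part 1. Upper voltage limits imply Assumption 1, so Lemma 1 and Corollary 1 give part 2. The total loss is $\sum_{j\sim k}\operatorname{Re}(y_{jk})|V_j-V_k|^2$, which is strictly convex once $V_0$ is fixed. Theorem 2 gives part 3. ∎

If the list consists only of the limits $s_j\le\overline s_j$ for $j\ge1$, then $b$ simply records the loads. In that case, the loss-minimizing voltage profile is a unique, continuous function of the strictly feasible loads if and only if the relaxation is exact throughout $\hat{\mathcal B}$.

### B. Rank-One Semidefinite Program

The proof of Theorem 1 uses large right-hand sides. For problems on the unit sphere, a failure of uniqueness can be located explicitly.

Let $\mathcal D$ be the set of real or complex positive semidefinite matrices of trace one, and let $\mathcal P$ be its rank-one elements. Given Hermitian matrices $M_0,\dots,M_m$ over the same field, put $Q(Z)=(\operatorname{tr}M_iZ)_i$ and $M_\lambda=\sum_i\lambda_iM_i$. Consider

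$$\min_{Z\in\mathcal P}\ \max_i\ \big(\operatorname{tr}(M_iZ)-y_i\big), \tag{6}$$

and its relaxation over $\mathcal D$.

**Theorem 3.** *The following are equivalent.*

- **(A′)** *For every $y$, all optimal points of the relaxation have rank one.*
- **(B′)** *For every $y$, any two global optima $Y,Y'$ of (6) satisfy $\operatorname{tr}(YY')>1/2$.*
- **(C′)** *There is one open set $\Omega\subseteq\mathcal P$ which, for every $y$, contains all global optima and exactly one local optimum.*
- **(D′)** *The smallest eigenvalue of $M_\lambda$ is simple for every $\lambda\in\Delta$.*

*Moreover, suppose the relaxation at $y$ has an optimal point $Z_0$ of rank two. Then the inequality in (B′) fails at some vector $y(Z)=y+Q(Z)-Q(Z_0)$ with $Z\in\mathcal D$ and $\operatorname{range}Z\subseteq\operatorname{range}Z_0$.*

These vectors fill an ellipsoid of dimension at most three that contains $y$. Conditions like (D′) appear in [9], [10]. The new point is that (B′) implies it.

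*Proof.* By the minimax theorem, $Z$ solves the relaxation exactly when its range lies in the lowest eigenspace of some $M_\lambda$, with $\lambda$ supported on the indices attaining the maximum in (6). Hence (D′) implies (A′). Under (A′) the optimum is unique by convexity, which gives (B′). Clearly (C′) also gives (B′).

Assume (D′). The gap between the two lowest eigenvalues is bounded away from zero on $\Delta$. Remove from $\mathcal P$ every $xx^{\mathsf H}$ for which $x$ is an eigenvector of some $M_\lambda$ with a non-minimal eigenvalue. The removed set is closed; let $\Omega$ be its complement.

A common eigenvector of $M_\lambda$ and $M_{\lambda'}$ remains an eigenvector along the segment between them. Because of the gap, it is the lowest one everywhere on the segment or nowhere. So $\Omega$ contains all global optima. At a local optimum $xx^{\mathsf H}$, the first-order condition makes $x$ an eigenvector of some $M_\lambda$ with $\lambda$ supported on the maximizing indices. If $xx^{\mathsf H}\in\Omega$, it is then the unique solution of the relaxation. This proves (C′).

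If (D′) fails, choose $Z_0$ of rank two in a multiple lowest eigenspace and set $y=Q(Z_0)$. Then $Z_0$ is optimal at $y$. It therefore remains only to prove the last assertion.

The matrices $Z$ in that assertion form a ball $\mathcal D_0$, whose boundary $\mathcal P_0$ is a projective line in $\mathcal P$. Each $Z\in\mathcal D_0$ solves the relaxation at $y(Z)$, with the same $\lambda$ as $Z_0$. Let $S(Z)$ be the optimal set of (6) at $y(Z)$. Then $Z\in S(Z)$ for $Z\in\mathcal P_0$.

Suppose the inequality in (B′) holds on every $S(Z)$, and choose $Y_Z\in S(Z)$. Optimal sets are upper semicontinuous. So each $Z$ has a neighborhood $N_Z$ such that $\operatorname{tr}(Y_ZY)>1/2$ whenever $Z'\in N_Z$ and $Y\in S(Z')$.

Choose $r>0$ so that every ball of radius $r$ in $\mathcal D_0$ lies in one of these neighborhoods. Take a finite partition of unity $\varphi_a$, subordinate to such balls with centers $Z_a$, and define

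$$\psi(Z)=\sum_a\varphi_a(Z)\,Y_{Z_a}.$$

For each $Z$, a single neighborhood $N_{Z''}$ contains $Z$ and every $Z_a$ with $\varphi_a(Z)>0$. Thus $\psi(Z)$ has inner product greater than $1/2$ with $Y_{Z''}$. When $Z\in\mathcal P_0$, so does every point on the segment from $\psi(Z)$ to $Z$.

All these matrices have a largest eigenvalue above $1/2$, which is therefore simple. Projecting onto its eigenvector shows that the inclusion $\mathcal P_0\to\mathcal P$ is homotopic to a map that extends over the ball $\mathcal D_0$. This is impossible, since a projective line is nonzero in the mod 2 homology of projective space [20]. ∎

## VII. Conclusion and Discussion

Table I collects the results for problem (1). Each condition refers to all strictly feasible right-hand sides.

**Table I. Sufficient and necessary conditions**

| Condition | Assumption | Relation to the relaxation |
|---|---|---|
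| $\epsilon$-solvable | None | Implies rounding with any loss above $\kappa\epsilon$ |
| Continuously solvable | None | Implies no gap on $\hat{\mathcal B}$ |
| A continuous descent method always succeeds | Assumption 1 | Implies weak exactness |
| Well-posed | Strictly convex cost | Equivalent to exactness on $\hat{\mathcal B}$ |
| Condition (C) | Strictly convex cost | Equivalent to exactness on $\hat{\mathcal B}$ |

These results explain one direction of the coincidence observed in [1]. A QCQP that can be solved continuously across its right-hand sides has a convex value function on $\mathcal B$, and the semidefinite relaxation computes it. Equivalently, a gap at a single strictly feasible instance yields a compact set of instances on which every continuous solver, including a continuous neural network of any size, has error bounded away from zero.

The statements concern the worst case over a whole family. The instances on which a solver fails may be rare or far from normal operating conditions, and methods that use restarts or discontinuous decisions are not covered. We do not know whether the factor $\kappa$ in Theorem 1 is optimal.
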